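# When Is One Pass Enough? Sequential Fairness with Multiple Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential fairness mechanism sends a score through a chain of order-preserving maps, each of which reads a single sensitive attribute. Existing work prescribes these maps through Wasserstein barycenters. We ask whether *any* choice of maps yields a score without ties that satisfies Demographic Parity for every attribute. The answer is determined by the group sizes. One pass suffices for every population if and only if, at each step, the smallest group is at least as large as the sum of the minority shares of all later attributes. Two binary attributes can therefore always be treated in one pass, provided the more balanced one comes first, whereas three balanced binary attributes cannot. The wrong order can force half of the population to share one score, at an unbounded multiple of the excess risk of the right order. We also characterize the schedules with repetitions that always succeed. For $r$ attributes, the shortest have exactly $2r-1$ steps.

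## Introduction

Demographic Parity (DP) requires a score to have the same distribution in all groups defined by a sensitive attribute. For one attribute, the optimal correction applies an increasing map within each group (Chzhen et al. 2020; Le Gouic, Loubes, and Rigollet 2020). For Multiple Sensitive Attributes (MSA), Hu, Ratz, and Charpentier (2024) propose to chain such corrections, one per attribute. This design is attractive because each step reads one attribute, respects the ranking inside its groups, and can be inspected separately.

However, a later step can undo an earlier one. A natural remedy is to choose all the maps together, so that early steps anticipate later ones. The situation then resembles matrix scaling. One round of row and column normalization does not balance a positive matrix, yet one well-chosen row scaling and one well-chosen column scaling always do (Sinkhorn 1967). This raises the question we study: *does a fair one-pass mechanism exist at all?*

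### Main Contributions

- We give a necessary and sufficient condition on the group sizes for one pass to suffice for every population. It covers any number of attributes, with any finite numbers of levels (Theorem 4).
- When attributes may be revisited, we determine which schedules always achieve DP. The same schedules are those that always reach the optimal intersectionally fair predictor (Proposition 5).
- We show that the order of two independent binary attributes can change the best achievable excess risk by an unbounded factor, even when ties are allowed (Proposition 6).

We first formulate the problem, then state the results and discuss two case studies. Complete proofs are in the supplementary materials.

### Related Work

The closest work is that of Hu, Ratz, and Charpentier (2024), implemented in EquiPy (Fernandes Machado et al. 2025). Their Proposition 5 asserts that sequential barycentric corrections give the joint barycenter in any order. The associativity argument behind it takes each barycenter conditionally on the attributes not yet treated. The composition formula displayed in both articles conditions on one attribute only. We study the latter architecture and show that it cannot be fair in general, whichever maps are used, unless it creates ties.

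Yang, Cisse, and Koyejo (2020) and Yang, Huang, and Chang (2025) characterize optimal fair classifiers for overlapping groups, using rules that read all attributes at once. Kearns et al. (2018) emphasize the gap between marginal and intersectional fairness. Dwork and Ilvento (2019) show that fair components need not form a fair system, and Ghai, Mishra, and Mueller (2022) study stacked interventions empirically. To our knowledge, these works leave open when jointly designed single-attribute maps can be fair.

Several of our tools are classical. Fixed-point arguments for matrix scaling go back to Menon (1967). The case of two balanced binary attributes reduces to iterative roots (Kuczma, Choczewski, and Ger 1990). The construction in Proposition 5 follows the compute-and-uncompute idea of Bennett (1973).

### Notation

Let $\boldsymbol A=(A_1,\dots,A_r)$, with $r\ge2$, take values in $\mathcal A=\prod_i\mathcal A_i$, where $\mathcal A_i=\{0,\dots,K_i-1\}$ and $K_i\ge2$. A *cell* is an element $a\in\mathcal A$, with mass $p_a=\mathbb P(\boldsymbol A=a)$. *Full support* means that every $p_a$ is positive. The *group sizes* and *minority shares* are

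$$p_{i,g}=\mathbb P(A_i=g)>0,\qquad m_i=1-\max_g p_{i,g}.$$

A *coin* is a binary attribute with group sizes $1/2$. We write $F_Z$ and $Q_Z$ for the cumulative distribution function (CDF) and quantile function of $Z$, with the usual conditional versions.

## Background on Barycentric Corrections

Let $Z=\mathbb E[Y\mid\boldsymbol X,\boldsymbol A]$ be the Bayes score for the squared risk. We call the law of $(Z,\boldsymbol A)$ a *population* and make the following assumption throughout.

**Assumption 1.** The score $Z$ is non-atomic and has a finite second moment.

Among predictors independent of the whole vector $\boldsymbol A$, the risk is minimized by

$$f_B=\Big(\sum_a p_aQ_{Z|a}\Big)\circ F_{Z|\boldsymbol A}(Z)$$

(Chzhen et al. 2020; Le Gouic, Loubes, and Rigollet 2020). Replacing $\boldsymbol A$ by $A_i$ gives the barycentric correction for one attribute. It is nondecreasing within each group, and its output is again non-atomic. These are the only two properties of the correction that we retain.

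## Problem Formulation

### Sequential Mechanisms

**Definition 2 (Mechanism).** A *schedule* is a sequence $(i_1,\dots,i_n)$ of attribute indices. A *mechanism* along it computes

$$Z_0=Z,\qquad Z_k=T_k(Z_{k-1},A_{i_k}),\quad k=1,\dots,n,$$

where each $T_k(\cdot,g)$ is deterministic and nondecreasing. *One pass* refers to the schedule $(1,\dots,r)$.

The maps may be designed with full knowledge of the population. As with quantile functions, infinite values on null sets are permitted.

### Risk and Unfairness Measures

The excess risk of the output is $\mathbb E(Z_n-Z)^2$. We measure its unfairness by

$$\mathcal U(Z_n)=\max_{i,g}\sup_z\big|\mathbb P(Z_n\le z,A_i=g)-p_{i,g}\,\mathbb P(Z_n\le z)\big|.$$

The output is *fair* if $\mathcal U(Z_n)=0$, that is, if it is independent of each $A_i$. This agrees with exact fairness in Hu, Ratz, and Charpentier (2024). A constant is always fair, so the existence question needs a non-degeneracy requirement.

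**Definition 3 (Repairability).** A population is *repairable* along a schedule if some mechanism has a fair, non-atomic output.

Such an output preserves the entire ranking within each cell. It can be given any prescribed distribution by absorbing a common monotone map into the last step.

### Preliminary Results

Consider two coins, and suppose that each cell has a strictly increasing CDF on $\mathbb R$. An output is fair exactly when cells $00$ and $11$ have the same output law, and so do cells $01$ and $10$. Leave level $0$ unchanged at each step, and apply increasing bijections $\varphi$ and then $\psi$ to level $1$. Fairness reads

$$\psi\circ\varphi=\alpha:=Q_{Z|00}\circ F_{Z|11},\qquad \psi^{-1}\circ\varphi=\beta:=Q_{Z|01}\circ F_{Z|10}.$$

Equivalently, $\psi\circ\psi=\alpha\circ\beta^{-1}$ and $\varphi=\psi\circ\beta$. Every increasing bijection of $\mathbb R$ has an increasing iterative square root, so one pass suffices here. For other group sizes, the equations involve sums as well as compositions and may have no monotone solution.

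## Exact Fairness in One Pass

The relevant condition compares each attribute with those that follow it:

$$\min_g p_{i,g}\ \ge\ m_{i+1}+\dots+m_r\qquad\text{for every } i<r. \tag{C}$$

**Theorem 4 (Characterization of one-pass fairness).** *Fix the group sizes.*

1. *If (C) holds, every population with these group sizes is repairable in one pass.*
2. *If (C) fails, there are a full-support population with these group sizes and a constant $c>0$ such that every one-pass output has unfairness at least $c$ or an atom of mass at least $c$.*

*For $r=2$, the law of $\boldsymbol A$ in part 2 can be any full-support law with the given group sizes.*

To interpret (C), observe that step $i$ fixes the final relative order of the individuals who belong to the majority for every later attribute. In a fair ranking, the other individuals occupy at most a fraction $\sum_{j>i}m_j$ of any range of ranks. Under (C), they cannot overfill the quota of any group of $A_i$, so step $i$ has room to compensate for them. Their positions depend in turn on step $i$, and we resolve this circularity by a fixed-point argument. The converse shows that no other strategy extends the range of admissible group sizes.

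For binary attributes, (C) says that each minority share is at least the sum of the later ones. In general it forces $m_1\ge\dots\ge m_r$. It also forces $m_r\le2^{1-r}$, because $m_2+\dots+m_r\le1/2$ and each subsequent tail sum is at most half the preceding one. A one-pass guarantee for many attributes thus requires exponentially small groups.

## Extension to Repeated Attributes

When (C) fails, one can revisit attributes. Call step $k$ a *pivot* if every attribute occurs in $(i_1,\dots,i_k)$ and also in $(i_k,\dots,i_n)$.

**Proposition 5 (Characterization of universal schedules).**

1. *If a schedule has a pivot, then for every population some mechanism along it outputs $f_B$.*
2. *If it has no pivot, some full-support population is not repairable along it.*
3. *For every full-support law of $\boldsymbol A$, there is a score such that, along every schedule without a pivot, any output independent of $\boldsymbol A$ is constant.*

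The shortest schedules with a pivot have $2r-1$ steps, as in $(1,\dots,r,\dots,1)$. Part 1 concerns what the architecture can express: its intermediate scores encode the attributes, and its pivot map has one piece per cell.

## Case Studies

### A Synthetic Population

Let $A_1\sim\mathrm{Bernoulli}(s)$ with $0<s<1/2$, $A_2\sim\mathrm{Bernoulli}(1/2)$ and $X\sim\mathrm{Unif}(0,1)$ be independent. Set

$$Z=X+\mathbf 1\{A_1\ne A_2\}. \tag{1}$$

This score is uniform on $(0,2)$, and it is nearly fair when $s$ is close to $1/2$.

**Proposition 6 (Price of the wrong order).** *Along $(1,2)$, every fair output has an atom of mass at least $1/2$ and excess risk at least $1/24$. Along $(2,1)$, there is a fair non-atomic output with excess risk at most $(1-2s)/3$.*

### Census Group Sizes

The income study of Hu, Ratz, and Charpentier (2024) has minority shares $0.477$ for gender and $0.107$ for race. Treating gender first satisfies (C), so every score is repairable. Treating race first does not, so some score with the same attribute distribution is not repairable. This is a worst-case statement and makes no claim about their fitted model. A third binary attribute can be added in some position while keeping the guarantee exactly when its minority share is at most $0.370$.

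## Conclusion

The group sizes determine whether one order-preserving step per attribute can always achieve Demographic Parity, and in which order the steps must be taken. Without restrictions on the group sizes, exactly $2r-1$ steps are needed. Our one-pass construction is an existence result at the population level and does not optimize risk. Computing and estimating the most accurate fair one-pass mechanism under (C) remain open.

## Supplementary Materials

### A. Rank profiles

Statements about individuals hold almost surely. Since $\mathcal A$ is finite, a non-atomic output implies that all intermediate scores are non-atomic. In this section we also allow groups of mass zero.

A *path* is a continuous map $x:[0,1]\to\mathbb R_+^I$, with $I$ finite, whose coordinates are nondecreasing and which satisfies $x(0)=0\ne x(1)$. For $B\subset I$, write $x|_B$ for its restriction to the coordinates in $B$, and put $x_B=\sum_{b\in B}x_b$.

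The image of a path has exactly one point of each total mass in $[0,x_I(1)]$. Let $[x](t)$ be the point of total mass $t\,x_I(1)$. Thus $[x]=[y]$ exactly when $x$ and $y$ have the same image. We use two elementary facts.

- **Continuity.** The map $x\mapsto[x]$ is continuous in the uniform norm. Indeed, $[x]$ is $x_I(1)$-Lipschitz in $\ell^1$, and $[x](x_I(t)/x_I(1))=x(t)$.
- **Gluing.** If $I$ is partitioned into blocks $B$ of positive mass, then $[x]$ is determined by the paths $[x|_B]$ and $[(x_B)_B]$. Indeed, the total mass determines the block totals, and these determine the coordinates.

The *profile* of a non-atomic score $Z$ is the path

$$M_a(t)=\mathbb P(F_Z(Z)\le t,\ \boldsymbol A=a).$$

It satisfies $M_{\mathcal A}(t)=t$, and every path with this property is a profile. With $G_{i,g}=\{a:a_i=g\}$, the score is fair exactly when $M_{G_{i,g}}(t)=p_{i,g}t$ for all $i,g,t$.

**Lemma 7.** *Let $M^0$ be the profile of $Z$. Profiles $M^1,\dots,M^n$ with the same endpoint as $M^0$ arise from a mechanism with non-atomic output if and only if*

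$$[M^k|_G]=[M^{k-1}|_G] \tag{2}$$

*for every $k$ and every group $G=G_{i_k,g}$ of positive mass.*

*Proof.* On $\{\boldsymbol A\in G\}$, a lower level set of $Z_k$ is a lower level set of $Z_{k-1}$. The image of $M^k|_G$ is therefore contained in that of $M^{k-1}|_G$. Both have one point of each total mass, so they coincide.

Conversely, suppose that $Z_{k-1}$ is uniform with profile $M^{k-1}$; the initial map $F_Z$ is absorbed into the first step. Normalize $M^{k-1}_G$ and $M^k_G$ to CDFs $F$ and $F'$, and let $Q'$ be the quantile function of $F'$. Set $T_k(\cdot,g)=Q'\circ F$. For $a\in G$, choosing $t'$ with $F(t')=F'(t)$ gives

$$\mathbb P(Z_k\le t,\boldsymbol A=a)=M^{k-1}_a(t')=M^k_a(t),$$

by (2). Hence $Z_k$ is uniform with profile $M^k$. ∎

In particular, repairability depends only on the profile.

**Lemma 8.** *Fix a schedule. Suppose that a sequence of profiles converges uniformly to $M$, and that they admit mechanisms whose unfairness and largest output atom both tend to zero. Then $M$ is repairable.*

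*Proof.* We first break ties. Given a mechanism, put $Z'_0=F_Z(Z)$ and

$$Z'_k=F_{Z_k}(Z_k-)+\big(F_{Z_k}(Z_k)-F_{Z_k}(Z_k-)\big)Z'_{k-1}.$$

By induction, $Z'_k\in(0,1)$ is non-atomic, $Z_k=Q_{Z_k}(Z'_k)$, and $Z'_k$ is a nondecreasing function of $Z'_{k-1}$ within each group of $A_{i_k}$. Each lower level set of $Z'_n$ lies between $\{Z_n<z\}$ and $\{Z_n\le z\}$ for some $z$. Unfairness therefore increases by at most the largest atom of $Z_n$.

We may thus assume non-atomic outputs. Profiles are $1$-Lipschitz, so all intermediate profiles converge along a subsequence. Equation (2) passes to the limit for groups of positive limiting mass, and the last limiting profile is fair. Lemma 7 concludes. ∎

### B. Proof of Theorem 4, part 1

Let $M^0$ be the initial profile. Mixing it with the profile $t\mapsto(t\prod_i p_{i,a_i})_a$ preserves the group sizes, so by Lemma 8 we may assume full support. Label a largest level of each attribute by $0$, and define

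$$D_{i,g}=\{a:a_i=g,\ a_j=0\text{ for all }j>i\},\qquad E_i=\bigcup_gD_{i,g}.$$

Let $d_{i,g}>0$ be the mass of $D_{i,g}$. We have $E_r=\mathcal A$, and $D_{i,0}=E_{i-1}$ for $i\ge2$. The sets $D_{j,g}$ with $j>i$ and $g\ne0$ partition $\mathcal A\setminus E_i$.

**Parametrizing mechanisms.** Let $\mathcal K$ consist of the tuples $\gamma=(\gamma_1,\dots,\gamma_r)$ of paths $\gamma_i=(\gamma_{i,g})_g$ such that $\gamma_{i,g}(1)=p_{i,g}$ and $\sum_g\gamma_{i,g}(t)=t$. This set is nonempty, convex and compact in the uniform norm. Given $\gamma$, define recursively

$$M^i|_{G_{i,g}}(t)=[M^{i-1}|_{G_{i,g}}]\big(\gamma_{i,g}(t)/p_{i,g}\big).$$

These profiles satisfy (2). Moreover $M^i_{D_{i,g}}=H_{i,g}\circ\gamma_{i,g}$, where

$$H_{i,g}(x)=\sum_{a\in D_{i,g}}[M^{i-1}|_{G_{i,g}}]_a(x/p_{i,g})$$

is a nondecreasing surjection from $[0,p_{i,g}]$ onto $[0,d_{i,g}]$.

**A fair target.** We construct a profile $N$, depending on $\gamma$, by descending induction on $i=r,\dots,1$. Suppose that $N_a$ has been defined for $a\notin E_i$ and is nondecreasing from $0$ to $p_a$. For every $g$, put

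$$n_{i,g}(t)=p_{i,g}t-\sum_{a\notin E_i,\ a_i=g}N_a(t). \tag{3}$$

For $g\ne0$, and also for $g=0$ when $i=1$, set

$$N|_{D_{i,g}}(t)=[M^{i-1}|_{D_{i,g}}]\big(n_{i,g}(t)/d_{i,g}\big). \tag{4}$$

To justify (4), we check inductively that $n_{i,g}$ has slopes in $[0,p_{i,g}]$. The slope of the sum in (3) is nonnegative and at most that of

$$N_{\mathcal A\setminus E_i}=\sum_{j>i}\sum_{g'\ne0}n_{j,g'}.$$

The latter is at most $\sum_{j>i}m_j\le p_{i,g}$, by (C). Also $n_{i,g}(0)=0$ and $n_{i,g}(1)=d_{i,g}$, so the induction continues.

Summing (3) over $g$ gives $\sum_gn_{i,g}(t)=t-N_{\mathcal A\setminus E_i}(t)$. For $i=1$, this shows that $N_{\mathcal A}(t)=t$. For $i>1$, it then shows that $N_{D_{i,0}}=n_{i,0}$. Thus $N_{D_{i,g}}=n_{i,g}$ for all $i$ and $g$, and (3) says that $N$ is fair. All of $M^i$, $H_{i,g}$ and $N$ depend continuously on $\gamma$.

**The fixed point.** For $0<\eta<1$, let

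$$H^\eta_{i,g}(x)=(1-\eta)H_{i,g}(x)+\eta\,d_{i,g}x/p_{i,g}.$$

Its slopes are bounded away from zero uniformly in $\gamma$. Therefore

$$\Phi^\eta(\gamma)_i=\Big[\big((H^\eta_{i,g})^{-1}\circ n_{i,g}\big)_g\Big]$$

defines a continuous map from $\mathcal K$ to itself. By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. At such a point,

$$[(H^\eta_{i,g}\circ\gamma_{i,g})_g]=[(n_{i,g})_g].$$

Letting $\eta\to0$ along a convergent subsequence of fixed points, we obtain $\gamma\in\mathcal K$ with

$$[(M^i_{D_{i,g}})_g]=[(N_{D_{i,g}})_g]\quad\text{for all }i. \tag{5}$$

**The output is the target.** We prove $[M^i|_{E_i}]=[N|_{E_i}]$ by ascending induction. For each $g$,

$$[M^i|_{D_{i,g}}]=[M^{i-1}|_{D_{i,g}}]=[N|_{D_{i,g}}].$$

The first equality follows from (2). The second follows from (4), or from the induction hypothesis when $g=0$ and $i>1$. Gluing with (5) completes the induction. For $i=r$ we get $M^r=N$, and Lemma 7 provides the mechanism. ∎

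### C. Proof of Theorem 4, part 2

It suffices to find a non-repairable population with the given group sizes. By Lemma 8, it remains non-repairable after a sufficiently small mixture with the product profile of Section B, which gives full support. The same lemma then gives the constant $c$.

In a hypothetical repair we take the output $U$ to be uniform. A nondecreasing map that sends a non-atomic law to the uniform law agrees with its CDF almost everywhere. Writing $W=Z_{r-1}$, we therefore have

$$U=F_{W|A_r}(W). \tag{6}$$

We first treat two attributes, then reduce the general case to this one. One family of group sizes escapes the reduction and is handled separately.

**Lemma 9.** *Let $(A_1,A_2)$ have any full-support law. If a group $S$ of $A_1$ has mass $s<m_2$, then some score is not repairable in one pass.*

*Proof.* Call the levels of $A_2$ *columns*, and number them so that their masses satisfy $q_1\ge\dots\ge q_K$. Choose an inclusion-maximal set $C\subset\{3,\dots,K\}$ with $\sum_{b\in C}q_b<s$, and put

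$$\sigma=s-\sum_{b\in C}q_b>0.$$

If $C=\{3,\dots,K\}$, then $\sigma<q_2$. Otherwise $\sigma\le q_j\le q_2$ for some $j\ge3$ outside $C$. Hence either $\sigma<q_2$, or $\sigma=q_2=q_j$ for such a $j$.

*Step 1: the population.* Fix $0<\delta<\min_ap_a$. In every group of $A_1$ other than $S$, let the lowest-scoring mass $\delta$ have column proportions $(q_b)_b$ at every score.

The bottom of $S$ consists of consecutive *blocks*. A block $(J,\lambda)$, of *length* $\lambda$, contains mass $\varepsilon\lambda q_b$ from each column $b\in J$, spread uniformly over a common score interval. The finite list of blocks is specified below and does not depend on $\varepsilon$, which we take sufficiently small. All remaining mass is spread uniformly over a higher interval.

Suppose that a repair exists, and define

$$\phi(w)=\mathbb P(W\le w,\ S^c),\qquad \xi_b(w)=\mathbb P(W\le w,\ S,\ A_2=b)/q_b.$$

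Put $t_b(w)=\mathbb P(W\le w\mid A_2=b)$, and let $\rho_b$ be the density of the measure $\mathbb P(U\in\cdot\,,\,S,\,A_2=b)$. Fairness and (6) give

$$0\le\rho_b\le q_b,\qquad\sum_b\rho_b=s,\qquad\int_0^{t_b(w)}\rho_b=q_b\xi_b(w). \tag{7}$$

The first step preserves the order in each group of $A_1$. Consequently,

$$t_b(w)=\phi(w)+\xi_b(w)\qquad\text{whenever }\phi(w)\le\delta. \tag{8}$$

If $\phi(w)=\delta$, then every $t_b(w)\ge\delta$, so (7) gives $\mathbb P(W\le w,S)\ge s\delta$. For small $\varepsilon$ this exceeds the total mass of the blocks. Thus (8) applies throughout the blocks.

From now on, measure masses and ranks in units of $\varepsilon$, which leaves densities unchanged. By non-atomicity, we can choose values of $w$ that separate consecutive blocks.

*Step 2: removing the columns in $C$.* The first block is $(C,h)$, omitted if $C$ is empty. We take $h=\mu/\sigma+L$, where $\mu$ and $L$ are the total mass and total length of the later blocks.

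At the end of the first block, $\phi=0$. Otherwise all $\rho_b$ with $b\notin C$ would vanish near zero, whereas their sum is always at least $\sigma$. Hence $\rho_b=q_b$ on $[0,h]$ for $b\in C$, and

$$\sum_{b\notin C}\rho_b=\sigma\quad\text{on }[0,h]. \tag{9}$$

Let $\phi_{\rm end}$ be the value of $\phi$ at the end of the last block. Equations (7) and (8) give $\sigma\phi_{\rm end}\le\mu$. Thus $t_b\le h$ throughout the blocks for $b\notin C$, and (9) applies at all ranks considered below. Also, a column that appears in no block has $\rho_b=0$ on $[0,\phi_{\rm end}]$.

*Step 3: four blocks that force a gap.* Given $0<\bar\sigma<q_2$, put $\kappa=q_2/\bar\sigma-1$ and $\Lambda=2/\kappa$. Consider the consecutive blocks

$$\mathcal B:\quad(\{1\},2),\quad(\{2\},1),\quad(\{1\},\Lambda),\quad(\{2\},\Lambda+1).$$

Suppose that $\xi_1=\xi_2=d$ at their start. At their end, both equal $e=d+\Lambda+2$. Let $\phi_0,\dots,\phi_4$ be the values of $\phi$ at the five boundaries. Both $t_1$ and $t_2$ traverse the window

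$$\mathcal W=[\phi_0+d,\ \phi_4+e].$$

We claim that if $\rho_1+\rho_2\le\bar\sigma$ on $\mathcal W$, then $\rho_1+\rho_2$ vanishes on a nontrivial subinterval of $[\phi_0+d,\phi_4+d]$.

Applying (7) to the second and third blocks gives

$$q_2\le\bar\sigma(\phi_2-\phi_1+1),\qquad q_1\Lambda\le\bar\sigma(\phi_3-\phi_2+\Lambda).$$

Thus $\phi_2-\phi_1\ge\kappa$ and $\phi_3-\phi_2\ge2$. Column 1 is absent from the second block, so $\rho_1=0$ on $[\phi_1+d+2,\phi_2+d+2]$. Column 2 is absent from the third, so $\rho_2=0$ on $[\phi_2+d+1,\phi_3+d+1]$. Both vanish just to the left of $\phi_2+d+2\le\phi_4+d$, which proves the claim.

*Step 4: the case $\sigma<q_2$.* Use $(C,h)$ followed by $\mathcal B$, with $\bar\sigma=\sigma$ and $d=0$. By Step 2, $\rho_1+\rho_2$ is at most $\sigma$ on $\mathcal W$ and equals $\sigma$ on $[0,\phi_4]$. This contradicts Step 3.

*Step 5: the case $\sigma=q_2=q_j$.* Put

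$$\bar q=q_1+q_2,\qquad\bar\sigma=\sigma\Big(1-\frac{\sigma}{2\bar q}\Big),\qquad d=\frac{2\bar q(\Lambda+2)}{\sigma},$$

with $\Lambda$ and $e$ as in Step 3. Use the blocks

$$(C,h),\quad(\{1,2\},d),\quad\mathcal B,\quad(\{1,2,j\},2e).$$

During the last block, $t_1=t_2=t_j+e$, and $\xi_j$ is a nondecreasing $1$-Lipschitz function of $y=t_j\in[\phi_4,\phi_{\rm end}+2e]$. Call its derivative $\theta(y)$. By (7),

$$\rho_j(y)=\sigma\theta(y),\qquad(\rho_1+\rho_2)(y+e)=\bar q\,\theta(y).$$

Equation (9) gives $\theta\le\sigma/\bar q\le1/2$. Since $\int\theta=2e$, it follows that $\phi_{\rm end}\ge\phi_4+2e$.

For almost every $y\in[\phi_4,\phi_4+e]$, the unused columns therefore contribute nothing at ranks $y$ and $y+e$. At rank $y+e$, equation (9) reads $\bar q\,\theta(y)+\sigma\theta(y+e)=\sigma$, so $\theta(y)\ge\sigma/(2\bar q)$. At rank $y$, it then gives

$$\sigma/2\le\rho_1+\rho_2\le\bar\sigma\quad\text{on }[\phi_4,\phi_4+e]. \tag{10}$$

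The integral of $\rho_1+\rho_2$ over $\mathcal W$ is $\bar q(\Lambda+2)=\sigma d/2<\sigma e/2$. Hence $\mathcal W$ cannot contain $[\phi_4,\phi_4+e]$. These intervals share their right endpoint, so $\mathcal W\subset[\phi_4,\phi_4+e]$. Now (10) contradicts Step 3. ∎

Lemma 9 proves part 2 for $r=2$, including the last sentence of the theorem.

Call a coupling of several attributes *rigid* if no other coupling of the same marginals is carried by its support. Under a rigid coupling, a score that is independent of each attribute is independent of their vector. Indeed, conditioning on any positive-probability event of the score gives a coupling of the same marginals on that support. For a law $q$, write $m(q)=1-\max_bq_b$.

**Lemma 10.** *Every nonempty family $J$ of attributes has a rigid coupling $q$ with*

$$m(q)\ge\min\Big\{\sum_{j\in J}m_j,\ \frac12\Big\}.$$

*If $\sum_{j\in J}m_j>1/2$, one can obtain $m(q)>1/2$, unless $J$ consists of two binary attributes at least one of which is a coin.*

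*Proof.* The case $|J|=1$ is immediate. For two attributes, lay out the levels of each as consecutive intervals of $[0,1]$, and couple them through one uniform variable. This is the north-west corner rule. It is rigid because the monotone coupling is unique.

Put the two largest levels at opposite ends. If the minority shares are $m$ and $m'$, their common cell has mass $(1-m-m')_+$. Every other cell lies in one of the remaining levels. Such a level has mass at most $1/2$, with equality only for a coin. This proves the first assertion for pairs, and the second when neither attribute is a coin.

If one attribute is a coin and the other has at least three levels, place the largest of these levels between two others. It then contains neither half of $[0,1]$, so all cells have mass below $1/2$.

A rigid coupling can be treated as one attribute and coupled rigidly with another, and the result is rigid. Induction gives the first assertion in general.

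For the second assertion, let $|J|\ge3$. Suppose that some attribute is not a coin. Remove a different attribute $k$, and couple the rest by a law $q'$ as above. Then $m(q')+m_k>1/2$. Moreover, $q'$ has at least three atoms. Otherwise all its attributes would be binary with minority share $m(q')<1/2$, contradicting $m(q')\ge\min\{2m(q'),1/2\}$. The result for pairs now applies.

If all attributes are coins, take two independent ones and let the others equal their sum modulo two. The marginal constraints force each of the four atoms to have mass $1/4$, so this coupling is rigid. ∎

**Lemma 11.** *If $A_1$ and $A_2$ are coins and $A_3$ is binary, with any given group sizes, then some population is not repairable in one pass.*

*Proof.* Let $\mathbb P(A_3=1)=m\le1/2$. Call $(A_1,A_2)$ the *type*, and take it independent of $A_3$. The *light* types $00$ and $11$ have mass $1/12$ each. The *heavy* types $01$ and $10$ have mass $5/12$ each. Scores are uniform on the following intervals.

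| Cells | $100,\ 010$ | $110,\ 111,\ 001$ | $000$ | $101,\ 011$ |
|---|---|---|---|---|
| Interval | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ |

Suppose that a repair exists. Fairness for both coins implies that $U$ has the same law on the two light types, and the same law on the two heavy types. Let $u$ and $l$ be the CDFs of $W=Z_2$ given $A_3=1$ and $A_3=0$. By (6), $U=u(W)$ or $U=l(W)$ accordingly.

On each type, $W$ is a nondecreasing function of $Z$. Choose $w^*$ with $W\le w^*$ on cell $001$ and $W\ge w^*$ on cell $000$. Put $u^*=u(w^*)$ and $l^*=l(w^*)$. Let $w_{00}$ and $w_{11}$ be the essential infima of $W$ on the light types. Note that $W$ has the same law on cells $110$ and $111$.

If $T_1(1,1)\le T_1(1,0)$, cell $100$ lies below type $00$ after the first step. Otherwise cell $010$ lies below type $11$. In both cases the individuals compared share their value of $A_2$, so the comparison survives the second step. Therefore

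$$l(w_{00})\ge5/12\quad\text{or}\quad l(w_{11})\ge5/12. \tag{11}$$

We also use a symmetry. Reversing all scores and exchanging the values of $A_3$ preserves the order of the cells within each group of $A_1$. It replaces $(u^*,l^*)$ by $(1-l^*,1-u^*)$. Steps 1 and 3 do not use the value of $m$, so in each of them the second inequality follows from the first.

*Step 1: $l^*\ge5/12$ and $u^*\le7/12$.* Suppose that $l^*<5/12$. Then neither $100$ nor $010$ lies entirely below $w^*$. Hence $101$ and $011$ lie entirely above it, and $u^*\le1/6$. Since $w_{00}\le w^*$, (11) gives $l(w_{11})\ge5/12$, so $w_{11}>w^*$. Thus $U\ge u^*$ on both cells of type $11$. But $U<u^*$ on cell $001$, which contradicts equality of the light laws.

*Step 2: $l^*-u^*\ge1/4$.* This follows from Step 1 if $u^*\le1/6$ or $l^*\ge5/6$. Otherwise, for some heavy type $\alpha$, cell $\alpha1$ has mass below $w^*$, so cell $\alpha0$ lies entirely below $w^*$. Likewise, some heavy cell $\beta0$ has mass above $w^*$. Then $\beta\ne\alpha$, and cell $\beta1$ lies entirely above $w^*$.

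Put $\Delta=(l^*-u^*)_+$. On the event $\{U\le l^*\}$, type $\beta$ has mass at most

$$(1-m)(l^*-5/12)+m\Delta,$$

whereas type $\alpha$ has mass at least

$$(1-m)\,5/12+m(l^*-\Delta-1/6).$$

These two masses are equal. Since $l^*<5/6$ and $m\le1-m$,

$$2m\Delta\ge(1-m)(5/6-l^*)+m(l^*-1/6)\ge2m/3.$$

Hence $\Delta\ge1/3$.

*Step 3: $u^*\ge5/12$ and $l^*\le7/12$.* We now know that $u^*<l^*$. On type $00$, the output $U$ has mass below $u^*$ and none in $(u^*,l^*)$. The same holds on type $11$. Therefore type $11$, and hence cell $110$, has mass at $W<w^*$. These members of cell $110$ have $U<l^*$, and so $U\le u^*$. This gives

$$l(w_{11})\le u^*.$$

Next, $U\ge u(w_{00})$ on type $00$, and therefore on cell $111$. Members of $111$ with $W<w_{00}$ have $U\le u(w_{00})$, so they form a null set. Thus $w_{00}\le w_{11}$, and (11) gives $u^*\ge5/12$.

Step 3 implies $l^*-u^*\le1/6$, which contradicts Step 2. ∎

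**End of the proof.** Suppose that (C) fails at $i$, and put $s=\min_gp_{i,g}\le1/2$. Assume first that $A''=(A_{i+1},\dots,A_r)$ has a rigid coupling $q$ with $m(q)>s$. Give $A'=(A_1,\dots,A_i)$ any rigid coupling, independently of $A''$. It has an atom of mass at most $s$.

Regard $A'$ and $A''$ as two attributes whose levels are their atoms. Composing the first $i$ maps, and then the remaining ones, turns any one-pass repair for $\boldsymbol A$ into a one-pass mechanism for $(A',A'')$. By rigidity, this mechanism is fair for both. Lemma 9 supplies a score for which that is impossible.

Lemma 10 provides the required coupling whenever (C) fails at an index with $s<1/2$. Suppose that there is no such index. At a failing index we then have $\sum_{j>i}m_j>1/2$. Thus (C) also fails at index $1$, and $A_1$ is a coin.

Apply the second assertion of Lemma 10 to $J=\{2,\dots,r\}$. It provides the coupling unless $r=3$ and $A_2,A_3$ are binary with at least one coin among them. In that case $A_2$ must be a coin, since otherwise (C) would fail at index $2$ with $s<1/2$. Lemma 11 covers this last case. ∎

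### D. Proofs of Propositions 5 and 6

**Lemma 12.** *Suppose that $Z<1$ on cells $00,11$ and $Z>1$ on cells $01,10$. Along $(1,2)$, the following cannot both hold.*

- *(a) For some $t$, both $\mathbb P(Z_2\le t,\boldsymbol A=01)$ and $\mathbb P(Z_2>t,\boldsymbol A=11)$ are positive.*
- *(b) For some $t$, both $\mathbb P(Z_2\le t,\boldsymbol A=10)$ and $\mathbb P(Z_2>t,\boldsymbol A=00)$ are positive.*

*Proof.* Cells $01$ and $11$ receive the same second map. Hence (a) gives $x<1<y$ with $T_1(y,0)<T_1(x,1)$, and so $T_1(1,0)<T_1(1,1)$. In the same way, (b) gives the opposite strict inequality. ∎

**Proof of Proposition 5.** Let $k$ be a pivot, and put $V=F_Z(Z)$ and $\beta_i=\prod_{j<i}K_j$. Starting from $V$, use the steps before $k$ to add $\beta_iA_i$ once for each $i\ne i_k$. Unused steps are identities. The integer part $\nu$ of the resulting score, together with $A_{i_k}$, determines the cell $a$.

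At the pivot, apply $\nu+v\mapsto\nu+F_{V|a}(v)$ for $v\in[0,1)$, and the identity on unused unit intervals. This map is nondecreasing. After the pivot, subtract each $\beta_iA_i$ again. The score is now $F_{Z|\boldsymbol A}(Z)$. Absorbing $F_Z$ into the first step and $\sum_ap_aQ_{Z|a}$ into the last proves part 1.

Now suppose that there is no pivot. Then the schedule can be cut so that some attribute $j$ does not occur before the cut and some $i\ne j$ does not occur after it. If an attribute is missing altogether, cut at the end. Otherwise, cut just before the latest first occurrence. Once the other attributes are fixed, every mechanism reduces to one pass along $(i,j)$.

For part 2, use population (1) on $(A_i,A_j)$ and keep the other attributes constant. It is not repairable, by Proposition 6, which is proved independently below. By Lemma 8, neither is a sufficiently close full-support population.

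For part 3, let $Z$ be an independent $\mathrm{Unif}(0,1)$ variable plus the parity of $|\{k:A_k\ne0\}|$. Consider the four cells with $a_i,a_j\in\{0,1\}$ and all other coordinates zero. A non-constant output independent of $\boldsymbol A$ would satisfy both (a) and (b) on these cells, which contradicts Lemma 12. ∎

**Proof of Proposition 6.** Take a fair output along $(1,2)$ and a threshold $t$ with $z=F_{Z_2}(t)\in(0,1)$. Fairness gives

$$\mathbb P(Z_2\le t,\boldsymbol A=01)\ge(\tfrac12-s)z>0,\qquad\mathbb P(Z_2>t,\boldsymbol A=00)\ge(\tfrac12-s)(1-z)>0.$$

If $z<1/2$, then $\mathbb P(Z_2\le t,\boldsymbol A=11)\le sz<s/2=p_{11}$, so (a) holds. If $z>1/2$, then $\mathbb P(Z_2>t,\boldsymbol A=10)\le s(1-z)<p_{10}$, so (b) holds.

By Lemma 12, the range of $F_{Z_2}$ misses $(0,1/2)$ or $(1/2,1)$. The output therefore has an atom of mass at least $1/2$. Since $Z$ has density $1/2$, this atom contributes at least $\frac12\int_{-1/2}^{1/2}x^2\,dx=1/24$ to the excess risk.

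For the order $(2,1)$, put $\delta=(1-2s)/(2-2s)\in(0,1/2)$. Let $\chi$ be the piecewise linear function through $(0,0)$, $(1-\delta,1)$ and $(1,2)$. Use the following mechanism.

| Cell | $Z$ | After $A_2$ | After $A_1$ | Output density on $(0,1)$ | Output density on $(1,2)$ |
|---|---|---|---|---|---|
| $00$ | $X$ | $\chi(X)$ | $\chi(X)$ | $1/4$ | $(1-2s)/4$ |
| $10$ | $1+X$ | $2+X$ | $1+X$ | $0$ | $s/2$ |
| $11$ | $X$ | $X-1$ | $X$ | $s/2$ | $0$ |
| $01$ | $1+X$ | $2-\chi(1-X)$ | $2-\chi(1-X)$ | $(1-2s)/4$ | $1/4$ |

Each step is increasing within its groups. The densities are weighted by the cell masses, and they show that the output is uniform on $(0,2)$ in every group.

The output equals $Z$ when $A_1=1$. The other two cells contribute equally, so the excess risk is

$$(1-s)\int_0^1(\chi(x)-x)^2\,dx=\frac{(1-s)\,\delta(1+2\delta)}{3}\le\frac{1-2s}{3}.\qquad∎$$
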